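# On the Impossibility of a Nullspace Property for $L_2$Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted nullspace property characterizes the designs on which basis pursuit recovers all $s$-sparse vectors. We prove that $L_2$Boosting admits no such characterization: for every $s\ge2$ and every rational step length in $(0,1]$, it is undecidable whether $L_2$Boosting recovers all $s$-sparse vectors on a given design. This holds for designs of a fixed size with normalized columns, an arbitrarily strong restricted nullspace property and coherence at most $\mu$, for any $\mu>1/(2s-1)$. The constant $1/(2s-1)$ is optimal, since recovery is guaranteed below it.

## 1 Introduction

This paper asks which design matrices allow $L_2$Boosting to recover sparse vectors. We work in the noiseless linear model
$$Y=X\beta,$$
where $X\in\mathbb R^{n\times p}$, $p>n$, and $\beta$ has at most $s$ non-zero entries. For basis pursuit, the answer is classical: all such vectors are recovered if and only if $X$ has the restricted nullspace property $\mathrm{RN}_{\rm unif}(s,1)$ [5]. Vogt [16] showed that this answer does not carry over to $L_2$Boosting. For every $L$, he gave a design with the property $\mathrm{RN}_{\rm unif}(s,L)$ on which $L_2$Boosting fails. In his example, $s$ grows with $L$ and the columns have very different lengths. One may therefore hope that normalizing the columns repairs the nullspace property, or that some other condition can take its place. We show that neither is the case.

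More precisely, we turn any Turing machine into a rational design matrix on which $L_2$Boosting recovers all $s$-sparse vectors if and only if the machine runs forever. These matrices have a common size and normalized columns, and they satisfy $\mathrm{RN}_{\rm unif}(t,L)$ for prescribed $t$ and $L$. Their coherence exceeds $1/(2s-1)$ by as little as we please. Coherence below $1/(2s-1)$ guarantees recovery by the arguments of Tropp [15] and Gribonval & Vandergheynst [7]. The recovery problem thus passes from trivial to undecidable at the classical coherence bound.

The conditions in [7, 15] work by preventing the selection of a wrong variable. As Plumbley [12] observed for orthogonal matching pursuit, a greedy method may also select wrong variables and correct itself later. Our result concerns this second possibility. The rate results of Luo, Spindler & Kück [10] and Klusowski & Siegel [8] address the size of the residual and do not determine the limit of the coefficients. On the computational side, the nullspace constant is NP-hard to compute [14], but it is computable.

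Davis, Mallat & Avellaneda [6] found chaotic behaviour in matching pursuit. General piecewise affine maps can simulate Turing machines [9], their global stability is undecidable [2], and online gradient descent can carry out general computations [4]. We borrow from this literature the idea of encoding a computation in an orbit. The difficulties here are that the columns must be nearly orthogonal, that all sparse starting points must be controlled, and that the coefficients of all wrong variables must cancel exactly in the limit unless the machine halts. To our knowledge, undecidability of uniform sparse recovery has not been established before.

## 2 Notation and definitions

### 2.1 Notation

We write $X_j$ for the columns of $X$ and $e_j$ for the standard basis vectors. The vector $b_{\mathcal T}$ agrees with $b$ on the index set $\mathcal T$ and vanishes elsewhere. All designs have columns of Euclidean norm one, and $G=X^\top X$ denotes the Gram matrix. Turing machines are run on the empty input.

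### 2.2 $L_2$Boosting

We use the algorithm as defined in [16], with step length $\nu\in(0,1]$ and iterates $\beta^{[k]}$. In terms of the error $u=u^{[k]}=\beta-\beta^{[k]}$, it starts from $u=\beta$ and repeats the following step. Compute the *correlations* $c=Gu$, select the smallest index $j$ which maximizes $|c_j|$, and update
$$u\leftarrow u-\nu c_je_j .$$
We call $|c_j|$ the *level* of the step. The vector $\beta$ is *recovered* if $u^{[k]}\to0$. The next lemma collects standard facts; part (ii) is the argument of [7, 15].

**Lemma 1.** *(i) Let $\sigma_X>0$ satisfy $\|X^\top r\|_\infty\ge\sigma_X\|r\|_2$ for all $r$ in the range of $X$. The levels and the residuals $Xu^{[k]}$ tend to zero, and $u^{[k]}$ has a limit with*
$$\|u^{[\infty]}-u^{[k]}\|_1\le 2\|Xu^{[k]}\|_2/\sigma_X .$$
*In particular, $\beta$ is recovered if the columns in its support, together with those that are ever updated, are linearly independent.*

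*(ii) Every vector supported on $\mathcal T$ is recovered if*
$$\max_{i\in\mathcal T}\sum_{l\in\mathcal T\setminus\{i\}}|G_{il}|+\max_{j\notin\mathcal T}\sum_{l\in\mathcal T}|G_{jl}|<1. \tag{2.1}$$

**Proof.** A step of level $\lambda$ lowers $\|Xu\|_2^2$ by $\nu(2-\nu)\lambda^2\ge\nu\lambda\sigma_X\|Xu\|_2$. It therefore lowers $\|Xu\|_2$ by at least $\nu\lambda\sigma_X/2$, and summation gives (i). For (ii), let $u\neq0$ be supported on $\mathcal T$ and let $i$ maximize $|u_i|$. By (2.1), $|c_i|>|c_j|$ for all $j\notin\mathcal T$, so only columns in $\mathcal T$ are updated. Their Gram matrix is strictly diagonally dominant, and (i) applies. ∎

### 2.3 Restricted nullspace property and coherence

The design satisfies $\mathrm{RN}_{\rm unif}(t,L)$ if $\|b_{\mathcal T^c}\|_1>L\|b_{\mathcal T}\|_1$ whenever $Xb=0$, $b\ne0$ and $|\mathcal T|\le t$. Its *coherence* is $\max_{i\ne j}|G_{ij}|$. By Lemma 1(ii), all $s$-sparse vectors are recovered if the coherence is below $1/(2s-1)$.

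## 3 The main result

**Theorem 1.** *Fix integers $s\ge2$ and $t\ge1$, constants $L>0$ and $\mu>1/(2s-1)$, and a rational step length $\nu\in(0,1]$. There exist $n<p$, an $s$-sparse vector $\beta^\circ\in\mathbb Q^p$ and an algorithm which assigns to each Turing machine $\mathsf M$ a design $X\in\mathbb Q^{n\times p}$ such that:*

*(a) $X$ has normalized columns, has coherence at most $\mu$ and satisfies $\mathrm{RN}_{\rm unif}(t,L)$;*

*(b) if $\mathsf M$ does not halt, $L_2$Boosting recovers every $s$-sparse vector in $\mathbb R^p$;*

*(c) if $\mathsf M$ halts, $L_2$Boosting does not recover $\beta^\circ$.*

The design has three parts. A *starter* of $2s$ columns is the only place where a sparse vector can cause a first wrong selection. It drives a *clock*, whose columns are selected in cyclic order. The clock in turn operates pairs of columns called *cells*, and the computation is stored in the small differences between the two coefficients of a cell. The unique linear dependence among the columns involves cells that are used only if the machine halts.

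### 3.1 Discussion of Theorem 1

For $t\ge s$ and $L\ge1$, basis pursuit recovers every $s$-sparse vector on all designs with property (a). So does the Lasso as its penalty tends to zero. For $L_2$Boosting, we obtain the following.

**Corollary 1.** *With the parameters of Theorem 1, consider the rational $n\times p$ designs with property (a). The set of those on which $L_2$Boosting fails to recover some $s$-sparse vector is recursively enumerable, and the halting problem reduces to it. In particular, recovery of all $s$-sparse vectors is not equivalent, on these designs, to any first-order formula over the reals with rational coefficients.*

The nullspace, restricted eigenvalue, restricted isometry, irrepresentable and exact recovery conditions with rational constants are all given by such formulas. Hence no finite combination of them characterizes recovery. Moreover, any sufficient condition that an algorithm can certify misses infinitely many designs on which recovery holds.

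The restrictions on $s$ and $\mu$ are needed. For $s=1$, recovery holds exactly when no two columns are parallel, and for $\mu<1/(2s-1)$ it always holds. We do not treat the boundary value $\mu=1/(2s-1)$.

Like the result of [16], Theorem 1 is about exact recovery in exact arithmetic. The limiting error in (c) may be extremely small. The starter columns are nearly dependent, so we make no claim for designs with small restricted isometry constant of order $2s$. The smallest-index rule of [16] matters for a single tie, in Lemma 3(i).

### 3.2 Proof of Theorem 1

We construct the design in five steps, deduce the theorem from Lemmas 2–5, and then prove these lemmas. We may assume that $\mu\le1/(2s-2)$.

**Step 1: constants and counters.** Put
$$m=\frac1{10s^2},\qquad \rho=1-\nu(1-m)\in[m,1),\qquad \bar\nu=1-(1-\nu)^2 .$$
Choose a rational $\tau\in(1-\nu,1)$ so close to $1-\nu$ that $g=(\tau^2-(1-\nu)^2)/(\bar\nu\tau)$ lies in $(0,m]$. Then
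$$\bar\nu(1-g\tau)=1-\tau^2,\qquad \tau-g=\frac{(1-\bar\nu)(1-\tau^2)}{\bar\nu\tau}\ge0. \tag{3.1}$$
Let $K$ be a perfect square with $\sqrt K\ge\max\{1/m,(1+L)t\}$.

For unit vectors $d,d'\in\mathbb R^2$ with inner product $-g$, let $\vartheta$ be the operator norm of $(I-\bar\nu d'd'^\top)(I-\bar\nu dd^\top)$. Each factor strictly shortens every vector that it does not fix, and no non-zero vector is fixed by both. Hence $\vartheta<1$. Fix an integer $T_0\ge2$ with $\vartheta^{T_0}\le\rho$.

Our model of computation is a version of the Waterfall Model [1].

**Lemma 2.** *There are $N\ge2$, an index $h\in\{1,\dots,N\}$, vectors $W_1,\dots,W_N\in\mathbb Z^N$ with equal coordinate sums, and a computable map $\mathsf M\mapsto w\in\mathbb N_0^N$ with the following property. In the iteration*
$$q=\arg\min_iw_i,\qquad w\leftarrow w+W_q, \tag{3.2}$$
*the value $q=h$ occurs if and only if $\mathsf M$ halts. The minimizer is unique in every step up to and including the first occurrence of $h$, if any.*

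Adding one constant to all entries of all $W_q$ does not affect the sequence of minimizers. We may thus assume that all entries are at least $T_0$. Let $T+1$ be the common coordinate sum. Choose maps $\pi_0,\dots,\pi_T$ on $\{0,\dots,N\}$ such that $\pi_0$ is the identity, the other maps take values in $\{1,\dots,N\}$, and
$$W_{q,i}=|\{l:\pi_l(q)=i\}|\qquad(1\le q,i\le N).$$
Since $T\ge N$, we can choose the values $\pi_l(0)$ so that the numbers $W_{0,i}$ defined by the same formula are positive.

**Step 2: the cells.** For $0\le q\le N$, we introduce cells
$$A_q,\quad B_q,\quad Q_q,\quad P_{l,q}\ \ (0\le l\le T),\quad F_{l,q}\ \ (1\le l\le K).$$
Cells whose names differ only in $q$ form a *class*. We declare $Q_q$ to be a *neighbour* of all $P_{l,q}$ and $F_{l,q}$, and $P_{l,q}$ to be a neighbour of $A_{\pi_l(q)}$ and $B_{\pi_l(q)}$. This relation is symmetric.

Define two symmetric matrices $E$ and $D$, indexed by cells, with unit diagonal. Unspecified entries are zero. Put $E_{ab}=\kappa$ for distinct cells of one class and $E_{ab}=-\kappa$ for neighbours. Here $\kappa\in(0,m]$ is rational and so small that $E$ is positive definite. Further, put
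$$D_{A_q,B_q}=-g,\qquad D_{A_h,F_{l,h}}=K^{-1/2},\qquad D_{B_h,F_{l,h}}=-gK^{-1/2}.$$
Then $D$ is the Gram matrix of unit vectors $d_a$ whose only linear relation is $d_{A_h}=K^{-1/2}\sum_ld_{F_{l,h}}$. Its kernel is spanned by
$$\xi=\sqrt K\,e_{A_h}-\sum_le_{F_{l,h}}.$$
We write $\|z\|_D=\|\sum_az_ad_a\|_2$, so that $\|Dz\|_\infty\le\|z\|_D$. We also put $f_i=e_{A_i}+\tau e_{B_i}$.

Each cell $a$ consists of two columns $a^+$ and $a^-$. Their Gram entries are
$$\Gamma^0_{a^\pm,b^\pm}=\tfrac12(E_{ab}+D_{ab}),\qquad \Gamma^0_{a^\pm,b^\mp}=\tfrac12(E_{ab}-D_{ab}).$$
In particular, $a^+$ and $a^-$ are orthonormal. We write $u_{a^\pm}=v_a\pm z_a$ and call $v$ and $z$ the *even* and *odd* parts of $u$. We identify $z$ with the vector that has entries $\pm z_a$ at $a^\pm$ and zeros elsewhere. Correlations are split in the same way, and the cells contribute $(Ev)_a\pm(Dz)_a$ to $c_{a^\pm}$.

To *fire* a cell means to select its two columns in succession. In either order, this lowers $v_a$ and $z_a$ by $\nu$ times the even and the odd correlation of the cell, respectively.

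The *schedule of type $q$* is the following list of firings. We say that $+a$ *loads* and $-a$ *unloads* the cell $a$.

1. $+A_q,\ +P_{0,q},\ -A_q,\ +B_q,\ -B_q,\ +Q_q,\ -P_{0,q}$.
2. For $l=1,\dots,T$, with $i=\pi_l(q)$: $\ +P_{l,q},\ +A_i,\ -A_i,\ +B_i,\ -B_i,\ -P_{l,q}$.
3. For $l=1,\dots,K$: $\ +F_{l,q},\ -F_{l,q}$.
4. $-Q_q$.

The sequence of signs and classes does not depend on $q$. At most three cells are loaded at a time, and they lie in different classes. The fired cell has no loaded neighbour in the first and last firings, and exactly one in all others. When a cell is being loaded, no other cell of its class has a loaded neighbour.

**Step 3: the clock.** Let $R$ be a large integer, $\eta=1/(4R)$ and $\ell=1+\eta$. Constants in $O(\eta)$ may depend on everything chosen before $R$.

The clock has columns $1,\dots,J$. These are the columns $1$ and $2$, then a stretch of $2R+1$ columns for each firing of the schedule, and finally column $J$. Thus $J$ is of order $1/\eta$. A *period of type $q$* selects the clock columns in order and performs each firing of the schedule just before the middle column of its stretch.

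For each class $\mathcal C$, we define a function $\theta_{\mathcal C}$ on $\{0,\dots,J\}$. It starts at $0$ and changes only on stretches in which a cell of $\mathcal C$ is fired. Its *resting value* is $-1/2$ while $\mathcal C$ contains a loaded cell, and $0$ otherwise. On such a stretch, it moves in $R$ equal increments to a *peak*, does not change at the middle column, and moves in $R$ equal increments to its new resting value. The peak is $-\ell$ for loading and $(1-\nu)\ell$ for unloading, plus $\kappa\nu\ell$ unless the firing is the first or the last one. Set
$$\Gamma^0_{j,a^\pm}=-\frac{\theta_{\mathcal C}(j)-\theta_{\mathcal C}(j-1)}{\nu}=O(\eta)\qquad(a\in\mathcal C).$$
Let $r_j=2\nu\ell\sum_a\Gamma^0_{j,a^+}$, where the sum is over the cells that are loaded when $j$ is selected. Then $r_j=O(\eta)$ does not depend on $q$, and $r_J=0$.

Put $\lambda_1=1-\eta$ and $\lambda_j=1$ for $j\ge2$. The clock block of $\Gamma^0$ is
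$$I-\sum_{j<J}\gamma_j(e_je_{j+1}^\top+e_{j+1}e_j^\top)-\frac\chi J\sum_{j<J}(e_je_J^\top+e_Je_j^\top),$$
where, with $\gamma_0=\lambda_0=0$,
$$\begin{aligned}\gamma_j+\rho\lambda_{j-1}\gamma_{j-1}+\chi/J&=m\lambda_j+(1-m)r_j\qquad(1\le j<J),\\ \rho\big(\gamma_{J-1}+\chi(J-1-\eta)/J\big)&=m.\end{aligned} \tag{3.3}$$
Since $\rho<1$, the first line determines $\gamma_j$ as an affine function of $\chi$ with slope $O(\eta)$ and intercept $\gamma_j^0+O(\eta)$, uniformly in $j$. Here
$$\gamma_j^0=m\,\frac{1-(-\rho)^j}{1+\rho}\in[m(1-\rho),m].$$
The second line then has a rational solution $\chi=m/\rho-\gamma^0_{J-1}+O(\eta)$. For large $R$, we have $\chi\in(0,2)$ and $\gamma_j=\gamma_j^0+O(\eta)>0$.

Let $u^*$ have the entries $\lambda_j/(1-m)$ on the clock and zero on the cells. Note that $u_j^*-\nu\lambda_j=\rho u_j^*$. The vector $c^*=\Gamma^0u^*$ vanishes on the cells, because $\theta_{\mathcal C}(0)=\theta_{\mathcal C}(1)=\theta_{\mathcal C}(J)=0$.

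For large $R$, the eigenvalues of the clock block are at least $1/2$. The cell block does not depend on $R$ and is orthogonally equivalent to $E\oplus D$. The block between clock and cells has norm $O(\sqrt\eta)$ and annihilates odd vectors. Hence $\Gamma^0$ is positive semidefinite with kernel $\mathbb R\xi$. We fix $R$ so large that this holds, that all off-diagonal entries have modulus below $2m$, and that the comparisons in the proof of Lemma 3 are valid.

**Step 4: the input.** Let $w$ be the initial vector assigned to $\mathsf M$ by Lemma 2, and put
$$\zeta_i=-\frac{\tau^{2w_i}}{1-\tau^{2W_{0,i}}},\qquad \zeta=\sum_{i=1}^N\zeta_if_i,\qquad Z=\sum_{i=1}^N(1-\tau^{2W_{0,i}})\,\zeta_i^2\,\|f_i\|_D^2 .$$
These quantities are bounded uniformly in $\mathsf M$. For a small rational $\delta_0>0$ and $Z'=\nu Z/(2-\nu)$, let
$$\delta=\frac{2\delta_0}{1-Z'\delta_0^2},\qquad \omega=\frac{1+Z'\delta_0^2}{1-Z'\delta_0^2},\qquad \varphi=\ell(\omega-\omega^{-1}).$$
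They are rational and satisfy
$$(2-\nu)(\omega^2-1)=\nu\delta^2Z. \tag{3.4}$$

We obtain a symmetric matrix $\Gamma$ from $\Gamma^0$ by changing the entries between each of the two columns of $Q_0$ and the columns outside $Q_0$. First multiply these entries by $\omega$. Then add $-\varphi/\nu$ at clock column $2$, add $\varphi/\nu$ at clock column $J$, and add $\pm\delta(D\zeta)_b/2$ at $b^\pm$.

We still have $\Gamma\xi=0$ and $\Gamma u^*=c^*$. Moreover, $\Gamma-\Gamma^0=O(\delta_0)$ uniformly in $\mathsf M$. For small $\delta_0$, the matrix $\Gamma$ is therefore positive semidefinite with kernel $\mathbb R\xi$.

**Step 5: the starter.** We perturb the regular simplex with $2s$ vertices, which is the standard example at the coherence bound (see [3]). Split the $2s$ starter indices into sets $S$ and $S'$ of size $s$. Let $\psi$ equal $\psi_0$ on $S$ and $1$ on $S'$, where $\psi_0>1$ is rational. With $\mu_0=1/(2s-1)$, let $H$ have unit diagonal and the off-diagonal entries
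$$-\mu_0\ \text{ between }S\text{ and }S',\qquad -\frac{1-s\mu_0/\psi_0}{s-1}\ \text{ within }S,\qquad -\frac{1-s\mu_0\psi_0}{s-1}\ \text{ within }S'.$$
Choose $\psi_0$ so close to $1$ that these lie in $[-\mu,0)$. We have $H\psi=0$, and therefore
$$b^\top Hb=\sum_{i<j}|H_{ij}|\psi_i\psi_j(b_i/\psi_i-b_j/\psi_j)^2 .$$
So $H$ is positive semidefinite with kernel $\mathbb R\psi$.

Let $\Lambda=u^{*\top}c^*>0$. For a small rational $\varepsilon>0$, put $\varepsilon'=2\varepsilon^2\Lambda\|\psi\|_2^2$ and
$$G=\begin{pmatrix}(1-\varepsilon')H+\varepsilon'I&\varepsilon\psi c^{*\top}\\ \varepsilon c^*\psi^\top&\Gamma\end{pmatrix},\qquad \beta^\circ=(\psi_S,0).$$
We number the columns so that those of $A_0$ precede all other cell columns. The parameter $\varepsilon$ is fixed after $R$, and $\delta_0$ is fixed last. All smallness requirements are uniform in $\mathsf M$. Hence $G$ is a rational matrix of a fixed size $p_0$ which is computable from $\mathsf M$.

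**Verification of (a).** Split $u=(u_H,u_\Gamma)$ according to the blocks of $G$, and put $x=\varepsilon\psi^\top u_H$. The matrix $H_\varepsilon=(1-\varepsilon')H+\varepsilon'I-\varepsilon^2\Lambda\psi\psi^\top$ is positive definite, and
$$u^\top Gu=u_H^\top H_\varepsilon u_H+(u_\Gamma+xu^*)^\top\Gamma(u_\Gamma+xu^*).$$
So $G$ is positive semidefinite with kernel $\mathbb R\xi$, and it has unit diagonal. Its off-diagonal entries have modulus at most $\mu$ within the starter and at most $2m<\mu$ elsewhere.

As a vector indexed by columns, $\xi$ has $2K$ entries of modulus $1$ and two of modulus $\sqrt K$. For $|\mathcal T|\le t$, it follows that
$$(1+L)\|\xi_{\mathcal T}\|_1\le(1+L)t\sqrt K\le K<\|\xi\|_1. \tag{3.5}$$

To obtain a rational design, we take four orthogonal copies. Symmetric Gaussian elimination gives $G=\sum_{i=1}^{p_0-1}a_ib_ib_i^\top$ with rational numbers $a_i>0$ and rational vectors $b_i$. By Lagrange's theorem, $a_i$ is a sum of four rational squares. The associated quaternion matrix $\Omega_i\in\mathbb Q^{4\times4}$ satisfies $\Omega_i^\top\Omega_i=a_iI_4$. Stacking the matrices $\Omega_i\otimes b_i^\top$ yields a design $X$ with
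$$n=4p_0-4,\qquad p=4p_0,\qquad X^\top X=I_4\otimes G.$$
Applying (3.5) in each copy proves (a). We place $\beta^\circ$ in the first copy. A run that starts in one copy never updates the others, so it can be analysed with $G$.

**Verification of (b) and (c).** We use three further lemmas.

**Lemma 3.** *There is $\varepsilon_0\in(0,1/2)$ such that the following holds for all sufficiently small $\delta_0$. Run $L_2$Boosting with Gram matrix $\Gamma$ from $u^*+z$, where $z$ is odd and $\|z\|_D\le\varepsilon_0$.*

*(i) If $z=0$, it performs a period of type $0$ and arrives at*
$$\rho u^*+\frac{\delta\nu\ell}{\omega}\sum_i\tau^{2w_i}f_i.$$

*(ii) If $0$ is not a maximizer of $q\mapsto|(Dz)_{A_q}|$, it performs a period whose type is a maximizer. It arrives at $\rho u^*+z'$, where $z'$ is obtained from $z$ by applying*
$$z_a\leftarrow z_a-\nu(Dz)_a \tag{3.6}$$
*at each firing of a cell $a$.*

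*In both cases, clock column $j$ is selected with correlation $\lambda_j$, the first selection is strict, and all later steps of the period have level at least $1$.*

**Lemma 4.** *Let $z^{(1)}$ be a non-zero multiple of $\sum_i\tau^{2w_i}f_i$. Let $z^{(k+1)}$ result from $z^{(k)}$ by applying (3.6) along the schedule of a type $q_k$ which maximizes $|(Dz^{(k)})_{A_q}|$. Then $0$ is never a maximizer, and $\|z^{(k+1)}\|_D\le\rho\|z^{(k)}\|_D$. If $\mathsf M$ does not halt, then $q_k\neq h$ for all $k$. If $\mathsf M$ halts, then $z^{(k)}\not\to0$.*

**Lemma 5.** *Run $L_2$Boosting with Gram matrix $G$ from a vector $\beta$ supported on the starter. Then one of the following holds.*

*(A) Only starter columns are updated.*

*(B) The run consists of infinitely many uninterrupted periods, with finitely many starter steps before each. The first period has type $0$. The odd parts at the ends of the periods, and the later types, form sequences as in Lemma 4.*

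*For $\beta=\beta^\circ$, case (B) holds.*

Let $\beta$ be $s$-sparse. If its support is not contained in the starter of one copy, it has at most $s-1$ indices in each starter. The left-hand side of (2.1) is then at most
$$(2s-3)\mu+4sm\le\frac{2s-3}{2s-2}+\frac2{5s}<1,$$
so $\beta$ is recovered.

Otherwise, Lemma 5 applies. If $\mathsf M$ does not halt, no period has type $h$, so the columns of the cells $F_{l,h}$ are never updated. The remaining columns are linearly independent, and Lemma 1(i) gives (b).

If $\mathsf M$ halts and $\beta=\beta^\circ$, the odd part of the error does not tend to zero by Lemmas 4 and 5. This gives (c). It remains to prove Lemmas 2–5.

**Proof of Lemma 2.** By Minsky [11, Chapter 14], there is a fixed program with two counters which halts if and only if $\mathsf M$ does, when started from counter values computable from $\mathsf M$. Besides the halting instruction $h$, it has instructions $j$ of two kinds:

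- An increment raises a counter and goes to $j^+$.
- A test lowers a counter and goes to $j^+$ if the counter is positive, and otherwise goes to $j^0$.

Use one coordinate for each instruction and each counter, and two more coordinates $j',j''$ for each test $j$. Encode a configuration by the value $0$ at the current instruction, $2k+1$ at a counter with content $k$, and $4$ elsewhere. Let $e''$ be the sum of all $e_{j''}$. With $\mathsf c$ denoting the counter concerned, put $W_h=0$ and
$$\begin{aligned}
W_j&=4e_j+2e_{\mathsf c}-4e_{j^+}&&\text{for an increment},\\
W_j&=4e_j-2e_{\mathsf c}-4e_{j'}-3e_{j''}&&\text{for a test},\\
W_{j'}&=4e_{j'}+3e_{j''}-4e_{j^+},\\
W_{j''}&=4e_{j'}+3e_{j''}+2e''-4e_{j^0},\\
W_{\mathsf c}&=2e_{\mathsf c}-2e''.
\end{aligned}$$
The successive minimizers are $j$ for an increment, $j,j'$ for a test of a positive counter, and $j,\mathsf c,j''$ for a test of an empty counter. Each is unique and has value at most $0$. In each case, the result encodes the next configuration.

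Finally, append a coordinate with initial value $4$, and assign it the zero vector. Equalize the coordinate sums of all vectors by giving them non-negative entries in this new coordinate. It is never minimal during the simulation. ∎

**Proof of Lemma 3.** We first take $\Gamma^0$ and $z=0$, and impose the selections of a period of any type $q$. We call this an *ideal period*.

*The values in an ideal period.* We claim that clock column $j$ is selected with correlation $\lambda_j$, that a cell is loaded with correlation $-\ell$, and that it is unloaded with correlation $\ell$. In particular, $v_a=\nu\ell$ for loaded cells and $v_a=0$ for the others.

Suppose that this holds for all earlier steps. When it is the turn of clock column $j$, the clock coefficients are $\rho u_i^*$ for $i<j$ and $u_i^*$ for $i\ge j$. By (3.3),
$$c_j=\frac1{1-m}\Big(\lambda_j+\sum_{i>j}\Gamma^0_{ji}\lambda_i+\rho\sum_{i<j}\Gamma^0_{ji}\lambda_i\Big)+r_j=\lambda_j .$$
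After $j$ clock steps, the even correlation of a cell $a\in\mathcal C$ is $\theta_{\mathcal C}(j)+(Ev)_a$. When $a$ is fired, the term $\kappa\nu\ell$ in the peak cancels the contribution of its loaded neighbour, if there is one. This leaves $-\ell$ for loading and $(1-\nu)\ell+\nu\ell=\ell$ for unloading. The claim follows, and the period ends at $\rho u^*$.

*Competing clock columns.* The cells contribute $O(\eta)$ to any clock correlation. The clock's own contribution to $c_j$ does not decrease when another clock column is selected, because the off-diagonal clock entries are non-positive. It equals $1+O(\eta)$ just before the selection of $j$ and $1-\nu+O(\eta)$ just after. Its final value is $\rho$ times its initial value. Consequently:

- $c_j\ge-O(\eta)$ throughout the period;
- $c_j\le\rho+O(\eta)$ after $j$ has been selected;
- for $j\ge2$, $c_j\le1-\nu m(1-\rho)+O(\eta)$ until $j-1$ is selected.

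For large $R$, all clock columns other than the next one due thus have correlation of modulus below $1-\eta$. During a firing, the next clock column is the middle one of a stretch. It is orthogonal to all cells, so its correlation is $1<\ell$.

*Competing cells.* At the first step, all cell correlations vanish. Odd correlations are non-zero only halfway through the firing of a cell $a$, when $|z_a|=\nu\ell/2$. They then have modulus at most $m\ell/2$ on the other cells, and they vanish on the other cells of the class of $a$. In a class whose function $\theta_{\mathcal C}$ is at rest, all correlations therefore have modulus at most
$$\tfrac12+\eta+3\kappa\ell+\tfrac12m\ell\le\tfrac34 .$$

Now consider the class of the cell $a$ that is fired in the current stretch. The correlation of $a$ moves to $\pm\ell$ in $R$ equal increments of modulus greater than $1/(4R)=\eta$. So its modulus is below $1$ before the peak. Each column of $a$ has correlation of modulus $(1-\nu)\ell<1$ once it has been selected.

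For the other cells of this class, the modulus at the peak, before, during and after the firing, is at most
$$(1-\nu+4\kappa\nu)\ell\ \text{ for an unloading},\qquad (1-\kappa\nu)\ell\ \text{ for a loading other than the first}.$$
In the first loading, all cells of the class have the same correlation up to the peak. As soon as one column of $a$ is selected, the modulus for the other cells drops to at most $(1-\kappa\nu/2)\ell$. All these bounds are below $1$ for large $R$. Between the peak and the resting values, the correlations change linearly and so remain of modulus below $1$.

Thus every selection in an ideal period is greedy. The only ties are between the two columns of the cell to be fired, and between the columns of $A_0,\dots,A_N$ at the start of the first firing. There are finitely many ideal periods, so all other comparisons hold with a common positive margin.

*Proof of (ii).* As long as $Q_0$ is not fired, passing from $\Gamma^0$ to $\Gamma$ changes only the correlations of $Q_0$, and by $O(\delta_0)$. The odd part affects neither the clock nor the even correlations of the other cells. After each complete firing, the clock coefficients and the even part therefore have their ideal values, while $z$ follows (3.6).

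The update (3.6) does not increase $\|z\|_D$. Hence all correlations, including those halfway through a firing, are within $O(\varepsilon_0+\delta_0)$ of their ideal values. For small $\varepsilon_0$ and $\delta_0$, the strict comparisons persist and the firing levels stay above $1$. At the first firing, the larger of the two moduli in $A_q$ is $\ell+|(Dz)_{A_q}|$. So the type is a maximizer, it is not $0$, and $Q_0$ is indeed not fired.

*Proof of (i).* Now the tie at the first firing is exact, and the smallest-index rule chooses $A_0$. We follow the period of type $0$. When $Q_0$ is to be loaded, its correlation is $-\omega\ell+\varphi=-\ell/\omega$. It thus receives the even part $\bar v=\nu\ell/\omega$.

Its entries were multiplied by $\omega$, so it has its ideal effect on the other even correlations and on the clock. The columns $2$ and $J$ are exceptions, but they are not selected while $Q_0$ is loaded.

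During this time, the odd correlations are $D(z+\delta\bar v\zeta)$. So $z+\delta\bar v\zeta$ follows (3.6), starting from $\delta\bar v\zeta$. By (3.1), firing $A_i$ twice maps the coordinates $(1,\tau)$ of $f_i$ to $(\tau^2,\tau)$. Firing $B_i$ twice then gives $(\tau^2,\tau^3)$. In short,
$$\text{the firings }A_i,A_i,B_i,B_i\text{ map }f_i\text{ to }\tau^2f_i\text{ and fix }f_{i'}\text{ for }i'\ne i. \tag{3.7}$$
When $Q_0$ is to be unloaded, we therefore have
$$z=\delta\bar v\sum_i(\tau^{2W_{0,i}}-1)\zeta_if_i=\delta\bar v\sum_i\tau^{2w_i}f_i,\qquad \zeta^\top Dz=-\delta\bar vZ.$$
By (3.4), the correlation of $Q_0$ at this moment is
$$\omega(1-\nu)\ell+\varphi+\bar v+\delta\zeta^\top Dz=\frac\ell\omega\Big((2-\nu)\omega^2-1+\nu-\nu\delta^2Z\Big)=\frac\ell\omega .$$
So its even part returns exactly to zero, and the period ends in the stated vector. All correlations along the way are within $O(\delta_0)$ of their ideal values. The selections are therefore greedy, with the stated levels. ∎

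**Proof of Lemma 4.** We may assume that the multiple is positive. If $z$ is a positive multiple of $\sum_i\tau^{2w_i}f_i$, then $(Dz)_{A_0}=0$, and $(Dz)_{A_i}$ is a common positive multiple of $\tau^{2w_i}$ for $i\ge1$. The maximizers are thus the minimizers of $w$. By (3.7), a schedule of type $q\neq0,h$ replaces $w$ by $w+W_q$, since the firings of its other cells have no effect. So the types follow (3.2) until $h$ occurs, which happens if and only if $\mathsf M$ halts.

For the remaining claims, consider $\bar z=\sum_az_ad_a$. Initially, it lies in the orthogonal sum of the planes $V_i=\operatorname{span}(d_{A_i},d_{B_i})$, $1\le i\le N$. For such a vector, $(Dz)_{F_{l,h}}=K^{-1/2}(Dz)_{A_h}$. The vectors $d_{F_{l,h}}$ are orthonormal. Part 3 of the schedule of type $h$ therefore lowers each $z_{F_{l,h}}$ by
$$\bar\nu K^{-1/2}(Dz)_{A_h}, \tag{3.8}$$
evaluated at the start of that part. It has the same effect on $\bar z$ as firing $A_h$ twice. In particular, $\bar z$ is again in the sum of the planes afterwards.

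In a schedule of non-zero type, each $V_i$ undergoes the four firings in (3.7) at least $T_0$ times. So $\|z\|_D$ shrinks by a factor of at most $\vartheta^{T_0}\le\rho$. For $1\le i\le N$ with $i\ne h$, the part of $z$ on $A_i,B_i$ remains a positive multiple of $f_i$. Hence $0$ is never a maximizer.

By (3.1), the correlations $(Dz)_{A_h}$ and $(Dz)_{B_h}$ are initially non-negative. Firing one of these two cells multiplies its own correlation by $1-\nu$ and adds $\nu g$ times that correlation to the other. So both stay non-negative, and (3.8) is never negative.

In the first schedule of type $h$, the part of $z$ on $A_h,B_h$ is still a positive multiple of $f_h$ when part 3 begins. So (3.8) is then positive. From that time on, $z_{F_{1,h}}$ is bounded above by a fixed negative number. ∎

**Proof of Lemma 5.** Constants $C$ and $C_1$ do not depend on $\varepsilon$, $\delta_0$, $\mathsf M$ or $\beta$, and $C$ may change from line to line. The correlations on the two blocks are
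$$c_H=H_\varepsilon u_H+\varepsilon\psi\,c^{*\top}(u_\Gamma+xu^*),\qquad c_\Gamma=\Gamma(u_\Gamma+xu^*).$$
Consider a state with $u_\Gamma=yu^*+z$, where $y\in\mathbb R$ and $z$ is odd, and put $\alpha=x+y$. Then $c_H=H_\varepsilon u_H+\varepsilon\Lambda\alpha\psi$. The clock correlations are $\alpha c^*_j$, and the cell correlations have modulus at most $2\|z\|_D$.

The linear map $(u_H,y)\mapsto(c_H,\alpha)$ is injective. So there is $\sigma>0$, depending on $\varepsilon$ but not on $\delta_0$ or $\mathsf M$, with
$$\max\{\|c_H\|_\infty,(1-\eta)|\alpha|\}\ge\sigma|y|. \tag{3.9}$$
Call such a state *regular* if $\|z\|_D\le\varepsilon_0\sigma|y|$ and, in addition, either $z=0$ or $0$ does not maximize $|(Dz)_{A_q}|$. The initial state is regular, and starter steps preserve regularity. In a non-zero regular state, (3.9) shows that the next column is a starter column or clock column $1$.

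*Periods are not interrupted.* Suppose that clock column $1$ is selected in a non-zero regular state. Then $\alpha\ne0$, $\|c_H\|_\infty\le(1-\eta)|\alpha|$ and $\|z\|_D\le\varepsilon_0|\alpha|$. By homogeneity, Lemma 3 applies to $u_\Gamma+xu^*=\alpha(u^*+z/\alpha)$.

Since $c^*$ is supported on the clock, the starter correlations change by at most $\varepsilon\psi_0\|c^*\|_1|\alpha|$ during the period. For small $\varepsilon$, their moduli stay below $|\alpha|$, while the remaining steps of the period have level at least $|\alpha|$. So the period is completed. It leaves $u_H$ and $x$ unchanged and performs the update
$$y\leftarrow y-(1-\rho)\alpha=\rho y-(1-\rho)x. \tag{3.10}$$

*The sign of $x$ is preserved.* Put $\Phi=(u_H^\top Hu_H)^{1/2}$ and $\Delta=\|c_H-Hu_H\|_\infty$. Since $H$ has kernel $\mathbb R\psi$, we have $\|u_H\|_2\le C(\Phi+|x|/\varepsilon)$. Also, $H_\varepsilon-H=O(\varepsilon^2)$. In a regular state, we obtain
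$$\Phi/C\le\|Hu_H\|_\infty\le\Phi,\qquad \Delta\le C\varepsilon(\Phi+|x|+|\alpha|). \tag{3.11}$$

At a starter step of level $\lambda$, we have $|\alpha|\le2\lambda$ and $\big|\lambda-\|Hu_H\|_\infty\big|\le\Delta$. For small $\varepsilon$, it follows that $\lambda\le2(\Phi+|x|)$ and $\Delta\le C\varepsilon(\Phi+|x|)$. The new values thus satisfy
$$\begin{aligned}\Phi_{\rm new}^2&\le\Phi^2-\nu\lambda^2+2\lambda\Delta\le(1-1/C)\Phi^2+C\varepsilon(\Phi^2+x^2),\\ |x_{\rm new}-x|&\le C\varepsilon(\Phi+|x|).\end{aligned} \tag{3.12}$$

Suppose that (A) fails. At the start of the first period, $y=0$ and $\alpha=x=:x_1\neq0$. Replacing $\beta$ by $-\beta$ if necessary, we assume that $x_1>0$. Since $\|c_H\|_\infty\le x_1$, (3.11) gives $\Phi\le C_1x_1$. For small $\varepsilon$, (3.12) shows that starter steps preserve the two conditions $x>0$ and $\Phi\le C_1x$. Periods preserve them as well.

*Regularity persists.* Suppose that $k$ periods have started from regular states, and let $y^{(k)}$ and $z^{(k)}$ be the values after the last of them. Since $x>0$, (3.10) and Lemmas 3 and 4 yield
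$$y^{(k)}\le-(1-\rho)\rho^{k-1}x_1,\qquad \|z^{(k)}\|_D\le C\delta_0\rho^{k-1}x_1 .$$
We choose $\delta_0$ with $C\delta_0\le\varepsilon_0\sigma(1-\rho)$. By Lemma 4, $0$ is not a maximizer, so the new state is regular. By (3.9), the subsequent starter steps have level at least $\sigma|y^{(k)}|>0$. As levels tend to zero, another period must begin. Induction gives (B).

*The vector $\beta^\circ$.* Suppose that (A) holds for $\beta^\circ$. The starter columns are linearly independent, so $\beta^\circ$ is recovered. Hence some index in $S$ is selected. Consider the first such step, and let $\lambda$ be its level. Since $u_H\neq0$, we have $\lambda>0$. Moreover, $|x|=|\alpha|\le2\lambda$ and $\Phi\le C(\lambda+\Delta)$, so (3.11) gives $\Delta\le C\varepsilon\lambda$.

At this moment, $u_H-\psi$ is supported on $S'$. Therefore $(Hu_H)_j$ has the same value for all $j\in S$. From $\psi^\top Hu_H=0$, we see that its modulus is at most $\|Hu_H\|_\infty/\psi_0$. For $j\in S$ and small $\varepsilon$, this implies
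$$|c_j|\le(\lambda+\Delta)/\psi_0+\Delta<\lambda,$$
which is a contradiction. ∎

### 3.3 Proof of Corollary 1

Theorem 1 provides the reduction from the halting problem. For the other claims, we use Tarski's theorem [13] that first-order sentences over the ordered field of reals with rational coefficients are decidable. It already rules out a first-order characterization, since one would decide the halting problem.

It remains to give a procedure which, on a rational design with property (a), stops exactly when recovery fails. First compute a rational constant $\sigma_X$ as in Lemma 1(i). By that lemma, a vector $\beta$ is not recovered if and only if
$$\|u^{[k]}\|_1>2\|Xu^{[k]}\|_2/\sigma_X\quad\text{for some }k.$$
For fixed $k$, the error $u^{[k]}$ is a piecewise linear function of $\beta$ with finitely many computable rational pieces. Whether some $s$-sparse $\beta$ satisfies the inequality is therefore decidable. Testing $k=0,1,2,\dots$ in turn gives the required procedure. ∎
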